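# Exact Preference Reversal in Misspecified Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) recovers a reward function from a policy by inverting a *behavioural model*, and that model is never exactly right. Skalse and Abate (2024a) showed that any error in the discount factor or the transition function forces a worst-case error of at least $1/2$ in STARC distance, provided that the model is invariant to potential shaping or $S'$-redistribution. In this paper, we obtain the largest possible bound, $1$, without assuming any invariance. It suffices that the assumed and true models are continuous, that they agree on a constant reward, and that each distinguishes a preference from its opposite and from indifference. The data generated by some non-trivial reward is then fitted exactly by a negative multiple of that reward. We also give an explicit necessary and sufficient condition for the usual softmax models to tolerate a small Lipschitz misspecification. Finally, for rewards kept at a given angle from the trivial rewards, we determine the least error attainable by any continuous model, up to a factor of $8$.

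## 1 Introduction

In inverse reinforcement learning (IRL), we watch an agent act and try to work out what it wants (Ng and Russell, 2000). When the aim is imitation, any reward function that reproduces the behaviour may be adequate. When the aim is to learn the agent's preferences, the inferred reward must rank policies roughly as the true reward does. Our concern is with the latter use.

The inference rests on a *behavioural model*, which assigns a policy to each reward function. No such model describes a real person exactly, so we need to know how errors in the model affect the inferred reward. The central conclusion of Skalse and Abate (2024a) is that arbitrarily small errors can have large effects. In particular, their Theorems 4 and 5 show that a wrong discount factor or transition function rules out any guarantee better than $1/2$, on a scale where $0$ means identical preferences and $1$ means opposite preferences.

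These theorems leave room for hope. An error of $1/2$ is only the error of reporting that the agent is indifferent. The proofs use algebraic invariances that a realistic agent need not have. They also use the whole space of reward functions. Skalse and Abate ask whether restricting that space helps, and what happens for agents such as hyperbolic discounters.

In this paper, we show that the sensitivity has a topological cause. A continuous model that reveals an agent's preferences in one environment uses every dimension of the policy space to do so. Our main result, Theorem 3, deduces that misspecified parameters cause an *exact reversal* of preferences, with no invariance assumption, and even if rewards are normalised. The same method shows that generic small perturbations cause reversals (Corollary 1). We then identify the linear reward spaces on which the obstruction can be avoided (Theorem 4), and give matching upper and lower bounds for rewards that are far from trivial (Theorem 5).

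### 1.1 Related Work

The closest work is that of Skalse and Abate (2024a), whose framework we use. It builds on Skalse and Abate (2023), and is incorporated into Skalse and Abate (2024b). Their Theorem 1 characterises robustness by the existence of a reward transformation that moves no reward far. For continuous models, we obtain a test that involves only the trivial rewards. Their Theorems 2 and 3 produce one harmful perturbation, by exchanging the policies of two rewards, whereas we obtain an open and dense set of continuous ones. Their Theorems 4 and 5 are restated as Proposition 1 below. Skalse and Abate (2025) prove non-identifiability for three particular models of non-exponential discounting in episodic environments. Our Corollary 2 assumes only continuity.

Other papers give positive guarantees under additional structure. Hong et al. (2023) bound the error in the reward parameters under a log-concavity assumption, and Viano et al. (2021) study mismatched dynamics for maximal causal entropy. Schlaginhaufen and Kamgarpour (2024) introduced principal angles between shaping subspaces as a measure of the difference between environments, and we take this measure from them. They prove transfer guarantees for regularised agents, and give an example in which the negated reward approximately fits the data. Villin et al. (2026) continue this line with actively chosen dynamics. Our lower bounds hold for all continuous models. Armstrong and Mindermann (2018) observe that a negated reward fits the data if the agent is also taken to be anti-rational. In our results, the two models are fixed in advance and may be arbitrarily close.

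Our topological tools are classical. Lemma 1 adapts the usual derivation of invariance of domain from Borsuk's theorem (Deimling, 1985, §4). Using the Borsuk–Ulam theorem against continuous encodings is familiar from approximation theory (DeVore et al., 1989).

### 1.2 Preliminaries

Fix finite sets $\mathcal S$ of states and $\mathcal A$ of actions, each with at least two elements, and put
$$n=|\mathcal S|^2|\mathcal A|,\qquad m=|\mathcal S|(|\mathcal A|-1).$$
The reward functions $R:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R$ form the space $\mathcal R=\mathbb R^n$, with Euclidean norm $\|\cdot\|$. The set $\Pi$ of policies $\pi:\mathcal S\to\Delta(\mathcal A)$ lies in an affine space of dimension $m$, which we identify with $\mathbb R^m$.

An *environment* is a pair $\theta=(\tau,\gamma)$ of a transition function and a discount factor in $(0,1)$. All states are assumed reachable from the initial distribution. We call $\tau$ *non-trivial* if $\tau(s,a)\ne\tau(s,a')$ for some $s,a,a'$.

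A reward $R$ is *trivial* in $\theta$ if there is a $\Phi:\mathcal S\to\mathbb R$ with
$$\mathbb E_{S'\sim\tau(s,a)}[R(s,a,S')]=\mathbb E_{S'\sim\tau(s,a)}[\gamma\Phi(S')-\Phi(s)]\quad\text{for all }s,a.$$
The trivial rewards form a subspace $T_\theta$ of codimension $m$, which contains the constants. It is spanned by the *potential shaping* terms $\gamma\Phi(s')-\Phi(s)$ (Ng et al., 1999) and the *$S'$-redistribution* terms, whose expectation vanishes at every $(s,a)$. Two rewards order policies identically exactly when $R'-\lambda R\in T_\theta$ for some $\lambda>0$ (Skalse and Abate, 2023, Theorem 2.6). Two non-trivial rewards are *opposite* if $R'+\lambda R\in T_\theta$ for some $\lambda>0$.

## 2 Theoretical Framework

This section sets out the definitions and background facts used in our results.

### 2.1 Defining Misspecification Robustness

A *behavioural model* on a set $\hat{\mathcal R}\subseteq\mathcal R$ is a function $\hat{\mathcal R}\to\Pi$. Throughout, $g$ generates the data and $f$ is assumed by the learner. If the true reward is $R$, the learner may return any $R'\in\hat{\mathcal R}$ with $f(R')=g(R)$.

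**Definition 1** (Skalse and Abate, 2024a). Given a pseudometric $d$, the model $f$ is *$\epsilon$-robust to misspecification with $g$* if the following hold, for all $R,R'\in\hat{\mathcal R}$:

1. $f(R')=g(R)$ implies $d(R,R')\le\epsilon$.
2. $f(R')=f(R)$ implies $d(R,R')\le\epsilon$.
3. $\mathrm{Im}(g)\subseteq\mathrm{Im}(f)$.
4. $f\ne g$.

We shorten this to "$\epsilon$-robust to $g$". As in their Lemma 1, conditions 1 and 3 and the triangle inequality give
$$g(R)=g(R')\implies d(R,R')\le2\epsilon. \tag{1}$$

**Definition 2.** The pair $(f,g)$ has a *reversal* in $\theta$ if $f(R')=g(R)$ for some $R,R'\in\hat{\mathcal R}$ that are opposite in $\theta$.

**Definition 3.** A model $f$ is *faithful* for $\theta$ if $f(R)\ne f(R')$ whenever $R$ is non-trivial and $R'$ is either trivial or opposite to $R$.

Faithfulness asks only that an agent who wants something acts differently from one who wants the opposite, and from one who does not care. It does not require any form of optimisation.

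**Definition 4.** A set of rewards is *radial* if it has the form $\{R\in W:\|R\|\in I\}$. Here $W$ is a linear subspace containing all rewards that do not depend on $s'$, and $I\subseteq[0,\infty)$ is an interval, possibly a single point, containing a positive number.

Examples are $\mathcal R$, the space of state-action rewards, and the balls and spheres about the origin in either space.

### 2.2 Reward Function Metrics

We use the same STARC metric (Skalse et al., 2024) as Skalse and Abate (2024a). Let $c_\theta$ be the orthogonal projection onto $T_\theta^\perp$. Put $\bar c_\theta R=c_\theta R/\|c_\theta R\|$ for non-trivial $R$, and $\bar c_\theta R=0$ otherwise. Then
$$d_\theta(R,R')=\tfrac12\|\bar c_\theta R-\bar c_\theta R'\|.$$
For an environment $\theta_i=(\tau_i,\gamma_i)$, we write $T_i$, $c_i$ and $d_i$.

The distance is at most $1$, with equality exactly for opposite rewards. A reversal therefore excludes $\epsilon$-robustness for every $\epsilon<1$. A trivial and a non-trivial reward are at distance $1/2$, so every model that satisfies condition 2 under $d_\theta$ with some $\epsilon<1/2$ is faithful.

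We will use two elementary facts. The triangle inequality gives, for non-trivial $R$,
$$d_\theta(R,R')\le\|c_\theta(R'-R)\|/\|c_\theta R\|. \tag{2}$$
The parallelogram law gives, for non-trivial $R$ and $R'$,
$$d_\theta(R',R)^2+d_\theta(R',-R)^2=1. \tag{3}$$

### 2.3 Background Results

We first state the result that we will strengthen.

**Proposition 1** (Skalse and Abate, 2024a, Theorems 4 and 5). *Let $f,g:\mathcal R\to\Pi$ and $\theta_1\neq\theta_2$. Suppose that one of the following holds.*

- *The environments $\theta_1,\theta_2,\theta_3$ share a non-trivial transition function, and $f,g$ are invariant to potential shaping with $\gamma_1,\gamma_2$ respectively.*
- *The environments $\theta_1,\theta_2,\theta_3$ share a discount factor, and $f,g$ are invariant to $S'$-redistribution with $\tau_1,\tau_2$ respectively.*

*Then $f$ is not $\epsilon$-robust to $g$ under $d_3$ for any $\epsilon<1/2$.*

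By a *softmax model* we mean a model with $f(R)(a\mid s)\propto e^{\beta Q(s,a)}$, where $\beta>0$ and
$$Q(s,a)=\mathbb E_{S'\sim\tau(s,a)}\big[R(s,a,S')+\gamma M(Q(S',\cdot))\big].$$
Here either $M(q)=\max_a q_a$, which gives Boltzmann-rationality, or $M(q)=\beta^{-1}\log(|\mathcal A|^{-1}\sum_a e^{\beta q_a})$, which gives maximal causal entropy. For a policy $\pi$ of full support, define
$$L(\pi)(s,a,s')=\beta^{-1}\log\pi(a\mid s)-M\big(\beta^{-1}\log\pi(\cdot\mid s)\big).$$
The map $L$ does not depend on the environment. The following facts are standard (see Cao et al., 2021; Skalse et al., 2023).

**Proposition 2.** *A softmax model $f$ for $\theta$ is continuous, $f(0)$ is uniform, and $f(R)=f(R')$ if and only if $R-R'\in T_\theta$. Moreover,*
$$f(L(\pi))=\pi,\qquad L(f(R))-R\in T_\theta,\qquad \|L(f(R))\|_\infty\le\frac{2\|R\|_\infty}{1-\gamma}.$$

We measure the difference between two environments by the sine of the largest principal angle between $T_1$ and $T_2$. Since these subspaces have equal dimension, it can be written in three ways (Golub and Van Loan, 2013, §2.5):
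$$\sigma=\|c_1-c_2\|_{\mathrm{op}}=\max_{w\in T_1,\ \|w\|=1}\|c_2w\|=\max_{w\in T_2,\ \|w\|=1}\|c_1w\|.$$

**Proposition 3.** *If $\tau_1\ne\tau_2$, some $S'$-redistribution term for $\tau_1$ is non-trivial in $\theta_2$. If $\gamma_1\ne\gamma_2$ and $\tau_2$ is non-trivial, some potential shaping term for $\gamma_1$ is non-trivial in $\theta_2$. For fixed $\theta_1$ with $\tau_1$ non-trivial,*
$$\sigma=\Theta\big(|\gamma_1-\gamma_2|+\|\tau_1-\tau_2\|\big)\quad\text{as }\theta_2\to\theta_1.$$

The first two statements also underlie Proposition 1, and Schlaginhaufen and Kamgarpour (2024) prove an upper bound of this kind for state-action rewards. We include proofs of Propositions 2 and 3 in Appendix A, together with the proofs of all new results.

## 3 Misspecification Robustness

We begin with general misspecification. We then turn to perturbations, to misspecified parameters, and to restricted sets of rewards.

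### 3.1 Necessary and Sufficient Conditions

Faithfulness only requires certain policies to be different. Our first result shows that, for a continuous model, it also forces certain policies to be equal.

**Theorem 1.** *Let $\hat{\mathcal R}$ be radial, and let $f:\hat{\mathcal R}\to\Pi$ be continuous and faithful for $\theta$.*

*(a) The model $f$ assigns the same policy $p_f$ to every trivial reward in $\hat{\mathcal R}$.*

*(b) There is an open neighbourhood $N_f$ of $p_f$ with the following property. Let $g:\hat{\mathcal R}\to\Pi$ be any continuous model that sends at least one trivial reward into $N_f$. Then $g=f$ on $\hat{\mathcal R}\cap T_\theta$, or $(f,g)$ has a reversal in $\theta$.*

We call $p_f$ the *default policy* of $f$. By part (b), a demonstrator that is close to $f$, but responds even slightly to a single trivial reward, will have some of its preferences inferred exactly backwards.

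Theorem 1 of Skalse and Abate (2024a) assumes that equal policies imply distance zero, which for $d_\theta$ is stronger than faithfulness. Under that assumption, a continuous model is automatically invariant to shaping and redistribution, up to rescaling.

**Proposition 4.** *Let $f:\mathcal R\to\Pi$ be continuous, and suppose that $f(R_1)=f(R_2)$ implies $d_\theta(R_1,R_2)=0$. Then $d_\theta(R_1,R_2)=0$ if and only if $f(\lambda_1R_1)=f(\lambda_2R_2)$ for some $\lambda_1,\lambda_2>0$.*

For softmax models and small Lipschitz misspecification, the necessary condition in Theorem 1 is also sufficient. This holds on every linear reward space.

**Theorem 2.** *Let $f$ be a softmax model for $\theta$, restricted to a linear subspace $\hat{\mathcal R}$. There is a constant $C$ with the following property. Suppose that $g:\hat{\mathcal R}\to\Pi$ satisfies conditions 3 and 4, and that $\log g-\log f$ is $\eta$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_\infty$.*

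*(a) If $g=f$ on $\hat{\mathcal R}\cap T_\theta$, then $f$ is $C\eta$-robust to $g$ under $d_\theta$.*

*(b) Otherwise, $(f,g)$ has a reversal in $\theta$.*

Thus, when $\eta<1/C$, the model $f$ is $\epsilon$-robust for some $\epsilon<1$ if and only if it is correct on the trivial rewards. The worst-case error is either $O(\eta)$ or exactly $1$.

### 3.2 Perturbation Robustness

A perturbation has no reason to vanish on the trivial rewards. Harmful perturbations are therefore typical.

**Corollary 1.** *Let $f$ be as in Theorem 1. There is a $\delta_0>0$ such that, among the continuous models $g$ with $\sup_R\|g(R)-f(R)\|<\delta_0$, those for which $(f,g)$ has a reversal contain an open and dense set in the uniform metric. They include $g=(1-\delta)f+\delta\pi_0$, for every policy $\pi_0\ne p_f$ and every sufficiently small $\delta>0$.*

The last example describes an agent that follows the assumed model, except that it occasionally falls back on a fixed habit.

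### 3.3 Misspecified Parameters

We now let the learner's model be built for $\theta_1$ and the demonstrator's for $\theta_2$. The error may be measured in any third environment. This is our main result.

**Theorem 3.** *Let $\hat{\mathcal R}$ be radial, with $\hat{\mathcal R}\cap T_1\ne\hat{\mathcal R}\cap T_2$. Let $f,g:\hat{\mathcal R}\to\Pi$ be continuous, and faithful for $\theta_1,\theta_2$ respectively. Let $\theta_3$ be any environment.*

*(a) If $p_g=p_f$, or more generally $p_g\in N_f$, then $f$ is not $\epsilon$-robust to $g$ under $d_3$ for any $\epsilon<1$.*

*(b) If $p_g=p_f$ and $0\in\hat{\mathcal R}$, then there are $\lambda\in(0,1]$ and a reward $R\in\hat{\mathcal R}$, non-trivial in all three environments, such that*
$$g(R)=f(-\lambda R).$$

*(c) Whatever the default policies are, $f$ is not $\epsilon$-robust to $g$ under $d_3$ for any $\epsilon<1/\sqrt2$.*

By Proposition 3, the hypothesis on $T_1$ and $T_2$ holds on $\mathcal R$, and on its balls and spheres, for all environments covered by Proposition 1. Here $\tau$ and $\gamma$ may also both be wrong, and $f$ and $g$ may be models of different kinds. The condition $p_f=p_g$ says only that the models agree on one constant reward. Any two softmax models satisfy it.

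The bound in (a) is optimal, because no distance exceeds $1$. Part (b) shows that the failure does not depend on the choice of metric, since the learner may return a negative multiple of the true reward.

Neither continuity nor faithfulness can be dropped. If $f:\mathcal R\to\Pi$ is a bijection and $g(R)=f(2R)$, then both models are faithful, they agree at $0$, and $f$ is $0$-robust to $g$ in every environment. If $f$ is a softmax model and $g$ always returns the uniform policy, then $f$ is $1/2$-robust to $g$ under $d_1$.

The second example also shows that invariance alone cannot give more than $1/2$. One further condition is enough to reach $1$ for invariant models, even discontinuous ones.

**Proposition 5.** *In Proposition 1, if $\mathrm{Im}(f)\subseteq\mathrm{Im}(g)$, then the conclusion holds for every $\epsilon<1$. This applies to the model that chooses uniformly among optimal actions.*

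Hence the exact worst-case error is $1$ for all three of the usual behavioural models.

### 3.4 Restricted Spaces of Reward Functions

Can prior knowledge about the reward remove the problem? For linear reward spaces, the answer depends on one dimension count.

**Theorem 4.** *Let $\hat{\mathcal R}$ be a linear subspace, and let $q=\dim\hat{\mathcal R}-\dim(\hat{\mathcal R}\cap T_1\cap T_2)$.*

*(a) If $q>m$, then for every continuous $g:\hat{\mathcal R}\to\Pi$ there are $i\in\{1,2\}$ and a unit vector $R\in\hat{\mathcal R}\setminus T_i$ with $g(R)=g(-R)$. No model is $\epsilon$-robust to $g$ under this $d_i$ for any $\epsilon<1/2$.*

*(b) If $1\le q\le m$, then there are continuous models $f,g$, faithful for both environments, such that $f$ is $0$-robust to $g$ under both $d_1$ and $d_2$.*

Part (a) assumes nothing about the learner, and only continuity of the demonstrator. On the full reward space, it has the following consequence.

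**Corollary 2.** *Let $\tau$ be non-trivial and let $g:\mathcal R\to\Pi$ be continuous. For all but at most one $\gamma$, no model is $\epsilon$-robust to $g$ under $d_{(\tau,\gamma)}$ for any $\epsilon<1/2$.*

For example, consider an agent that weights rewards by $1/(1+kt)$ over a finite planning horizon, values each action by its best continuation, and applies a softmax. Its action values are maxima of finitely many linear functions of $R$, so Corollary 2 applies. This gives an analogue of Proposition 1 for hyperbolic discounting. For general $g$ the exceptional $\gamma$ cannot be removed, as the softmax models show.

For the softmax models themselves, we can say exactly which linear spaces avoid a reversal under small parameter errors. Put $D=1+2\sqrt n/(1-\gamma_2)$.

**Corollary 3.** *Let $f,g$ be softmax models for $\theta_1,\theta_2$, with the same $M$ and $\beta$, restricted to a linear subspace $\hat{\mathcal R}$ on which conditions 3 and 4 hold. If $\hat{\mathcal R}\cap T_1\subseteq T_2$, then $f$ is $\kappa D\sigma$-robust to $g$ under $d_1$, where $\kappa$ depends only on $\hat{\mathcal R}$ and $\theta_1$. Otherwise, $(f,g)$ has a reversal in $\theta_1$.*

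Another option is to exclude rewards that are nearly trivial. For $K\ge1$, let
$$\mathcal C_K=\{R\in\mathcal R:\|R-c_1R\|\le K\|c_1R\|\}.$$
This cone represents every policy ordering that a reward can induce in $\theta_1$, but limits the relative size of the trivial component.

Call a pair $(f,g)$ *$\epsilon$-admissible* if $g$ is continuous, $f$ is $\epsilon$-robust to $g$ under $d_1$, and $g(R)=g(R')$ implies $d_2(R,R')\le\epsilon$. The last requirement says that $g$ reveals preferences to within $\epsilon$ in its own environment. Let $\epsilon^\star(K)$ be the infimum of those $\epsilon$ for which an $\epsilon$-admissible pair exists on $\mathcal C_K$.

**Theorem 5.** *Let $\sigma>0$ and $K\ge1$.*

*(a) We have*
$$\tfrac14\min\{1,K\sigma\}\le\epsilon^\star(K)\le2\min\{1,K\sigma\}.$$

*(b) Softmax models for $\theta_1,\theta_2$, with the same $M$ and $\beta$, form a $2DK\sigma$-admissible pair on $\mathcal C_K$.*

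*(c) Let $m\ge3$, and let $\sigma'$ be the second largest singular value of $c_2$ restricted to $T_1$. Every $\epsilon$-admissible pair on $\{R\in\mathcal C_K:\|R\|=1\}$ has $\epsilon\ge\frac15\min\{1,K\sigma'\}$.*

The constants in (a) do not depend on the size of the environment or on the horizon. A small error is attainable exactly when $K\sigma$ is small, and no continuous model improves on the softmax rate in $K$ and $\sigma$. By Proposition 3, the tolerable error in $(\tau,\gamma)$ around a fixed environment with non-trivial dynamics is of order $\epsilon/K$ for small $\epsilon$. Part (c) shows that a lower bound of the same form survives normalisation.

## 4 Discussion

We have shown that the sensitivity of IRL to misspecified parameters does not depend on the algebra of the usual behavioural models. Continuity and faithfulness force a model to ignore the trivial rewards of its own environment. When two such models have the same default policy but different trivial rewards, some preferences are inferred exactly backwards. A more realistic continuous model of behaviour therefore does not remove the worst case. Restricting the rewards can, and Theorems 4 and 5 say how much restriction is needed for linear spaces and for the cones $\mathcal C_K$.

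Our results concern the worst case over rewards, and a learner that observes one stationary policy. They do not say how often large errors occur under a given prior. We also do not know whether $1/\sqrt2$ is optimal in Theorem 3(c), or how much of the factor $D$ in Theorem 5(b) is necessary.

## A Proofs

The proofs follow the order of the main text. Besides Brouwer's fixed point theorem, we use two classical results (Borsuk, 1933; Deimling, 1985, §§3–4). Let $B$ be the closed unit ball of an $m$-dimensional Euclidean space.

- **Borsuk's theorem.** Let $H:B\to\mathbb R^m$ be continuous. If $H|_{\partial B}$ is homotopic to an odd map through maps $\partial B\to\mathbb R^m\setminus\{0\}$, then $H$ has a zero in $B$.
- **The Borsuk–Ulam theorem.** A continuous map to $\mathbb R^m$ from a sphere about the origin in a normed space of dimension $m+1$ takes the same value at some pair $v,-v$.

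### A.1 Background Results

**Proof of Proposition 2.** The function $M$ is monotone, commutes with adding constants, and vanishes at $0$. It is therefore $1$-Lipschitz in $\|\cdot\|_\infty$, and the equation for $Q$ is a $\gamma$-contraction. Its solution is continuous in $R$ and satisfies $\|Q\|_\infty\le\|R\|_\infty/(1-\gamma)$. In particular, $f(0)$ is uniform.

Put $V(s)=M(Q(s,\cdot))$. Then $L(f(R))(s,a,s')=Q(s,a)-V(s)$. This gives the norm bound, and shows that $L(f(R))-R$ is trivial, with potential $V$. Hence $f(R)=f(R')$ implies $R-R'\in T_\theta$. Conversely, adding a trivial reward with potential $\Phi$ replaces $Q(s,a)$ by $Q(s,a)-\Phi(s)$, which leaves the policy unchanged.

For the reward $L(\pi)$, the solution is $Q=L(\pi)$, with $V=0$. Thus $f(L(\pi))=\pi$. ∎

**Proof of Proposition 3.** Let $P_a$ be the transition matrix of action $a$, and let $r_a$ be its vector of expected rewards. Then $R$ is trivial exactly when $(I-\gamma P_a)^{-1}r_a$ is independent of $a$. Comparing each action with a fixed one gives $m$ independent linear equations, which depend smoothly on $\theta$. Thus $T_\theta$ has codimension $m$, and $c_\theta$ is smooth in $\theta$. This gives the upper bound on $\sigma$.

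Suppose that $\Delta=\tau_2(s,a)-\tau_1(s,a)\ne0$. Let $w(s,a,\cdot)=\Delta-\langle\Delta,\tau_1(s,a)\rangle\mathbf 1$, and let $w$ vanish elsewhere. Its expectation at $(s,a)$ is $0$ under $\tau_1$ and $\|\Delta\|^2$ under $\tau_2$. Hence $c_2w=\|\Delta\|^2c_2e_{s,a}$, where $e_{s,a}$ is the indicator of $(s,a)$. By the criterion above, $e_{s,a}$ is non-trivial in every environment. Since $\|w\|\le(1+\sqrt{|\mathcal S|})\|\Delta\|$,
$$\sigma\ge\frac{\|\Delta\|\,\|c_2e_{s,a}\|}{1+\sqrt{|\mathcal S|}}>0.$$

Next, let $R_\Phi(s,a,s')=\Phi(s')$, so that $r_a=P_a\Phi$. We have
$$\gamma(I-\gamma P_a)^{-1}P_a=(I-\gamma P_a)^{-1}-I.$$
Thus every $R_\Phi$ is trivial only if all the $P_a$ coincide. If $\tau_2$ is non-trivial, choose $\Phi$ with $c_2R_\Phi\ne0$. The shaping term $w=\gamma_1\Phi(s')-\Phi(s)$ then satisfies $c_2w=(\gamma_1-\gamma_2)c_2R_\Phi$.

For the asymptotic lower bound, fix $\Phi$ with $c_1R_\Phi\neq0$. Both $\|c_2R_\Phi\|$ and all the $\|c_2e_{s,a}\|$ stay bounded away from zero as $\theta_2\to\theta_1$, so the two constructions give the claim. ∎

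### A.2 Necessary and Sufficient Conditions

**Lemma 1.** *Let $F:B\to\mathbb R^m$ be continuous, with*
$$F(x)\ne F(-tx)\quad\text{for all }x\in\partial B,\ t\in[0,1].$$
*Let $N(F)$ be the connected component of $F(0)$ in $\mathbb R^m\setminus F(\partial B)$. Then $N(F)$ is open, and for every continuous $G:B\to N(F)$ there is an $x\in B$ with $F(x)=G(x)$.*

**Proof.** The compact set $F(\partial B)$ omits $F(0)$, so $N(F)$ is open and path-connected. We deform $F-G$ on $\partial B$ in three stages:

1. Use $F(x)-G(tx)$, with $t$ decreasing from $1$ to $0$.
2. Use $F(x)-\ell(t)$, where $\ell$ is a path in $N(F)$ from $G(0)$ to $F(0)$.
3. Use $F(x)-F(-tx)$, with $t$ increasing from $0$ to $1$.

The first two stages have no zeros, because $N(F)$ is disjoint from $F(\partial B)$. The third has none by hypothesis. The final map is odd, so Borsuk's theorem applies. ∎

We also need coordinates on a radial set $\hat{\mathcal R}\subseteq W$. Let $U=W\cap T_\theta$, and let $X$ be the orthogonal complement of $U$ in $W$. Every reward differs from its expectation over $s'$ by a trivial reward, so $W+T_\theta=\mathcal R$. Therefore
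$$\dim X=m,\qquad \dim U\ge|\mathcal S||\mathcal A|-m\ge2.$$
It follows that $Z=\hat{\mathcal R}\cap U$ is connected, and that its non-zero elements are dense in it.

For non-zero $w\in Z$, and $x$ in the unit ball $B$ of $X$, put
$$\psi_w(x)=\sqrt{1-\|x\|^2}\,w+\|w\|\,x.$$
This reward has norm $\|w\|$, so it lies in $\hat{\mathcal R}$. It is trivial exactly when $x=0$. For $x\ne0$, $t\in(0,1]$ and non-zero $w,w'\in Z$, the rewards $\psi_w(x)$ and $\psi_{w'}(-tx)$ are opposite.

**Proof of Theorem 1.** Fix a non-zero $w_0\in Z$. By faithfulness, $F=f\circ\psi_{w_0}$ satisfies the hypothesis of Lemma 1. Put $p_f=F(0)$ and $N_f=N(F)$.

(a) The set $f(Z)$ is connected and contains $p_f$. By faithfulness it misses $F(\partial B)$, so it lies in $N_f$. Given $w\in Z$, apply Lemma 1 to the constant map $G=f(w)$. This gives $f(w)=F(x)$ for some $x$. Faithfulness forces $x=0$, so $f(w)=p_f$.

(b) Suppose that $g\ne f$ on $Z$. The connected set $g(Z)$ meets $N_f$ and is not $\{p_f\}$. It must meet $N_f\setminus\{p_f\}$, since otherwise $\{p_f\}$ would be a non-empty proper subset of it that is both open and closed. By density, there is a non-zero $w\in Z$ with $g(w)\in N_f\setminus\{p_f\}$.

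For small $\lambda>0$, the map $G(x)=g(\psi_w(-\lambda x))$ takes all its values in $N_f\setminus\{p_f\}$. Lemma 1 gives an $x$ with
$$f(\psi_{w_0}(x))=g(\psi_w(-\lambda x)).$$
This policy is not $p_f$, so $x\ne0$. The two rewards are therefore opposite. ∎

**Proof of Proposition 4.** If $f(\lambda_1R_1)=f(\lambda_2R_2)$, the distance is zero by hypothesis. Conversely, suppose that the distance is zero. If both rewards are trivial, use Theorem 1(a).

Otherwise, write $R_2=x_2+w$, with $0\ne x_2\in T_\theta^\perp$ and $w\in T_\theta$. On the unit ball of $T_\theta^\perp$, define
$$F(x)=f\big(x+\|x\|\,w/\|x_2\|\big).$$
The model is faithful, so Lemma 1 applies. Since $F(0)=f(0)$, we have $f(\lambda_1R_1)\in N(F)$ for small $\lambda_1>0$. Hence $f(\lambda_1R_1)=F(x)$ for some $x$. The hypothesis gives $d_\theta(x,R_1)=0$, so $x=\lambda_2x_2$ with $\lambda_2>0$. Then $F(x)=f(\lambda_2R_2)$. ∎

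**Proof of Theorem 2.** Let $U=\hat{\mathcal R}\cap T_\theta$, and let $X$ be its orthogonal complement in $\hat{\mathcal R}$. If $X=\{0\}$, then $f$ is constant and no $g$ satisfies conditions 3 and 4. Otherwise, since $c_\theta$ is injective on $X$, we can put
$$\kappa=\max_{0\ne x\in X}\frac{\|x\|}{\|c_\theta x\|},\qquad C=\frac{2\kappa\sqrt n}{\beta}.$$

(a) Let $f(R')=g(R)$, and write $R=w+x$ with $w\in U$ and $x\in X$. Since $g(w)=f(w)$, we have $\|\log g(R)-\log f(R)\|_\infty\le\eta\|x\|$. Proposition 2 and the Lipschitz property of $M$ give
$$\|c_\theta(R'-R)\|=\big\|c_\theta\big(L(g(R))-L(f(R))\big)\big\|\le\frac{2\sqrt n}{\beta}\,\eta\|x\|\le C\eta\|c_\theta R\|.$$
If $R$ is trivial, then so is $R'$. Otherwise, (2) gives $d_\theta(R,R')\le C\eta$. This proves condition 1, and condition 2 follows from Proposition 2.

(b) By condition 3 and Proposition 2, for each $R$ there is a unique $t(R)\in X$ with $f(t(R))=g(R)$. The map $t$ is continuous, because $g$ is continuous and $c_\theta t(R)=c_\theta L(g(R))$.

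Choose $w\in U$ with $g(w)\ne f(w)$. Then $x_0=t(w)\ne0$. For small $\lambda>0$, the map $x\mapsto t(w-\lambda x)$ sends the closed ball in $X$ with centre $x_0$ and radius $\|x_0\|/2$ into itself. By Brouwer's theorem it has a fixed point $x$, which is non-zero. Thus $f(x)=g(w-\lambda x)$, which is a reversal. ∎

### A.3 Perturbation Robustness

**Proof of Corollary 1.** Choose $\delta_0$ so that the open ball of radius $\delta_0$ about $p_f$ lies in $N_f$, and fix a trivial $w\in\hat{\mathcal R}$. By Theorem 1, every $g$ under consideration with $g(w)\ne p_f$ gives a reversal. These models form an open set. If $g(w)=p_f$ and $\pi_0\neq p_f$, then $(1-\delta)g+\delta\pi_0$ belongs to this set for small $\delta>0$, and tends uniformly to $g$ as $\delta\to0$. This proves density, and the case $g=f$ gives the last claim. ∎

### A.4 Misspecified Parameters

**Proof of Theorem 3.** Put $U_i=W\cap T_i$ and $Z_i=\hat{\mathcal R}\cap U_i$. We have $U_1\ne U_2$. The three subspaces $U_i$ have the same dimension, so if two of them differ, neither contains the other. Every non-zero element of $U_i$ has a positive multiple in $Z_i$.

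We first prove (a) and (c). If $U_3\ne U_1$, choose $w\in Z_1\setminus U_3$. Theorem 1(a) gives $f(w)=f(-w)$, while $d_3(w,-w)=1$. Condition 2 then fails for all $\epsilon<1$. We may therefore assume that $U_3=U_1$, so that rewards in $W$ are opposite in $\theta_3$ exactly when they are opposite in $\theta_1$.

(a) The set $\hat{\mathcal R}$ contains a constant reward. This reward lies in $Z_1\cap Z_2$, and $g$ sends it to $p_g\in N_f$. For $w\in Z_1\setminus U_2$, faithfulness gives $g(w)\ne p_g$. Hence $g$ is not constant on $Z_1$, and so differs from $f$ there. Theorem 1(b) gives a reversal.

(c) By (a), we may assume that $p_g\ne p_f$. Suppose that $f$ is $\epsilon$-robust to $g$. By condition 3, there is an $R'$ with $f(R')=p_g$, and $R'\notin U_1$ by Theorem 1(a). Choose $w\in Z_2\setminus U_1$. Then $g(w)=g(-w)=f(R')$. Condition 1 and (3) give $2\epsilon^2\ge1$.

(b) Now let $U_3$ be arbitrary, and write $p=p_f=p_g$. A real vector space is not the union of two proper subspaces. We can therefore choose $w\in Z_2$ outside $U_1$, and also outside $U_3$ if $U_3\ne U_2$. Form $\psi_w$ with respect to $\theta_2$, and take $\rho\in(0,1]$ so small that $\psi_w(\rho B)$ avoids the same subspaces.

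The map $F(x)=g(\psi_w(\rho x))$ satisfies the hypothesis of Lemma 1, with $F(0)=p$. Since $0\in\hat{\mathcal R}$, the map
$$G(x)=f(-\lambda\psi_w(\rho x))$$
is defined for $\lambda\in(0,1]$. Since $f$ is continuous and $f(0)=p$, it takes all its values in $N(F)$ when $\lambda$ is small. Lemma 1 gives a reward $R=\psi_w(\rho x)$ with $g(R)=f(-\lambda R)$.

By construction, $R\notin U_1$. Faithfulness of $f$ then gives $g(R)\ne p$, so $R\notin U_2$ by Theorem 1(a). Finally, $R\notin U_3$, either by construction or because $U_3=U_2$. ∎

**Proof of Proposition 5.** Suppose that $\theta_3\ne\theta_1$. Proposition 3 gives a reward $w\notin T_3$ such that $f$ is invariant to adding multiples of $w$. Then $f(w)=f(-w)$, so condition 2 fails for all $\epsilon<1$.

Suppose instead that $\theta_3=\theta_1$. Proposition 3 gives $w\notin T_1$ such that $g$ is invariant to adding multiples of $w$. Choose $R_0$ with $g(R_0)=f(-w)$. Then $g(R_0+tw)=f(-w)$ for all $t$, and $d_1(R_0+tw,-w)\to1$ as $t\to\infty$. Condition 1 therefore fails for all $\epsilon<1$.

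In every environment, the image of the optimality model consists of all policies that are uniform on a non-empty set of actions in each state. Such a policy is obtained by giving those actions reward $0$ and all others reward $-1$. ∎

### A.5 Restricted Spaces of Reward Functions

**Proof of Theorem 4.** (a) Choose an $(m+1)$-dimensional subspace of $\hat{\mathcal R}$ that meets $T_1\cap T_2$ only at $0$. The Borsuk–Ulam theorem gives a unit vector $R$ in it with $g(R)=g(-R)$. For some $i$ we have $R\notin T_i$, so $d_i(R,-R)=1$. Now apply (1).

(b) Choose a linear map $J:\hat{\mathcal R}\to T_1^\perp$ with kernel $\hat{\mathcal R}\cap T_1\cap T_2$. Let $f_1$ be a softmax model for $\theta_1$, and put $f(R)=f_1(JR)$ and $g(R)=f(2R)$. By Proposition 2, $f(R)=f(R')$ exactly when $R-R'\in T_1\cap T_2$. This gives faithfulness, and conditions 1 and 2 with $\epsilon=0$, in both environments. The two models have the same image, and they differ because $q\ge1$. ∎

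**Proof of Corollary 2.** By Proposition 3, two distinct discount factors give distinct subspaces of codimension $m$. Their intersection has codimension greater than $m$. By Theorem 4(a), they cannot both be exceptions. ∎

**Lemma 2.** *Let $f,g$ be softmax models for $\theta_1,\theta_2$, with the same $M$ and $\beta$. If $f(R')=g(R)$, then $\|c_1(R'-R)\|\le D\sigma\|R\|$.*

**Proof.** By Proposition 2, $R'-L(g(R))\in T_1$. The same proposition shows that $v=L(g(R))-R$ lies in $T_2$ and has norm at most $D\|R\|$. Thus $\|c_1(R'-R)\|=\|c_1v\|\le\sigma\|v\|$. ∎

**Proof of Corollary 3.** Use $U$, $X$ and $\kappa$ from the proof of Theorem 2, with $\theta=\theta_1$. If $U\not\subseteq T_2$, then $g\ne f$ on $U$ by Proposition 2. The proof of Theorem 2(b) uses only continuity and condition 3, so it gives a reversal.

Suppose that $U\subseteq T_2$, and let $f(R')=g(R)$, where $R=w+x$ with $w\in U$ and $x\in X$. Then $g(R)=g(x)$, so Lemma 2 gives
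$$\|c_1(R'-R)\|\le D\sigma\|x\|\le\kappa D\sigma\|c_1R\|.$$
We conclude as in Theorem 2(a). ∎

**Proof of Theorem 5.** For parts (a) and (b), fix a unit vector $w\in T_1$ with $\|c_2w\|=\sigma$, and put $z=c_2w/\sigma$. Then $z$ is a unit vector in $T_2^\perp$ with $\langle w,z\rangle=\sigma$. Since $m\ge2$, there is a unit vector $y\in T_1^\perp$ orthogonal to $z$.

*Part (b).* On $\mathcal C_K$ we have $\|R\|\le2K\|c_1R\|$. For $R\neq0$, condition 1 follows from Lemma 2 and (2). For $R=0$, the inferred reward is trivial. Condition 2 and the requirement on $g$ follow from Proposition 2. Condition 3 holds because $f$ maps $T_1^\perp\subseteq\mathcal C_K$ onto the policies of full support. Condition 4 holds because $f(y+w)=f(y)$, whereas $g(y+w)\ne g(y)$.

*The upper bound in (a).* If $K\sigma>1/2$, it suffices to note that the pair in (b) is $1$-admissible. Assume that $K\sigma\le1/2$, so that $\sigma\le1/2$. Then $T_1^\perp\cap T_2=\{0\}$, and counting dimensions gives $\mathcal R=T_1^\perp\oplus T_2$.

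Let $g$ be a softmax model for $\theta_2$, and let $f=g\circ c_1$. Proposition 2 and the direct sum give conditions 2 and 3, and the requirement on $g$. Condition 4 holds since $f(y+w)=g(y)\ne g(y+w)$.

For condition 1, let $f(R')=g(R)$. Then $v=c_1R'-R\in T_2$, with
$$c_1v=c_1(R'-R),\qquad v-c_1v=-(R-c_1R).$$
Therefore
$$\|c_1v\|\le\sigma\|v\|\le\sigma\big(\|c_1v\|+K\|c_1R\|\big),$$
and so $\|c_1(R'-R)\|\le2K\sigma\|c_1R\|$. If $R=0$, then $R'$ is trivial. Otherwise, (2) gives $d_1(R,R')\le2K\sigma$.

*The lower bound in (a).* Put $b=\min\{1,K\sigma\}$ and $k=b/\sigma\le K$. Suppose that $(f,g)$ is $\epsilon$-admissible with $\epsilon<b/4$. By (1), rewards with the same image under $g$ are within $d_1$-distance $2\epsilon<1/2$. Hence $g$ is faithful for $\theta_1$.

On the unit ball of $T_1^\perp$, define
$$F(x)=g(x+k\|x\|w).$$
The arguments lie in $\mathcal C_K$, and $F$ satisfies the hypothesis of Lemma 1, with $F(0)=g(0)$.

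Let $R=y-kw\in\mathcal C_K$. For small $\lambda>0$, we have $g(\lambda R)\in N(F)$, so $g(\lambda R)=F(x)$ for some $x$. Faithfulness gives $x\ne0$. Put $u=x/\|x\|$ and $R'=u+kw$, so that $g(\lambda R)=g(\|x\|R')$. By (1) and admissibility,
$$\|u-y\|\le4\epsilon<b,\qquad d_2(R,R')\le\epsilon.$$
On the other hand,
$$\langle c_2R',z\rangle=\langle u-y,z\rangle+b>0,\qquad \langle c_2R,z\rangle=-b,\qquad \|c_2R\|\le1+b\le2.$$
Thus $\langle\bar c_2R'-\bar c_2R,z\rangle>b/2$, and so $d_2(R,R')>b/4>\epsilon$. This is a contradiction.

*Part (c).* Assume that $\sigma'>0$, and put $b=\min\{1,K\sigma'\}$. Let $Y\subseteq T_1$ be a two-dimensional subspace on which $\|c_2w\|\ge\sigma'\|w\|$. Since $m\ge3$, there is a unit vector $y\in T_1^\perp$ orthogonal to $c_2Y$. The space
$$E=(T_1^\perp\cap y^\perp)\oplus Y$$
has dimension $m+1$. Write its elements as $v=u+w$ accordingly, and give it the norm $\max\{2\|u\|,\|c_2w\|\}$.

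On the sphere of radius $b$ in this norm, $\|w\|\le K\le K\|y\pm u\|$, so $y\pm v\in\mathcal C_K$. The Borsuk–Ulam theorem gives a $v$ on this sphere with
$$g\Big(\frac{y+v}{\|y+v\|}\Big)=g\Big(\frac{y-v}{\|y-v\|}\Big).$$

If $2\|u\|=b$, then (1) gives
$$2\epsilon\ge d_1(y+v,y-v)=\frac{\|u\|}{\sqrt{1+\|u\|^2}}\ge\frac b{\sqrt5},$$
so $\epsilon\ge b/5$.

Otherwise, $\|c_2w\|=b$. Put $z=c_2w/b$. Then
$$\langle c_2(y\pm v),z\rangle=\pm\big(b+\langle u,z\rangle\big),\qquad b+\langle u,z\rangle\ge\frac b2,\qquad \|c_2(y\pm v)\|\le\frac52.$$
It follows that $\epsilon\ge d_2(y+v,y-v)\ge b/5$. ∎
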